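# The Worst-Case Error of Distributed Policy Evaluation with Local Updates over Time-Varying and State-Dependent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case consensus error of average-reward temporal difference learning in which $N$ agents take $K$ local steps between communication rounds. The network is $B$-connected, with weights at least $\eta$. The existing guarantee requires a step size exponentially small in $NB$ and has constants exponentially large in $NB$. Our main result holds under a step-size condition that involves neither the network nor $K$, and it allows the links to depend on the trajectory. The steady-state bound has three terms. The first is caused by heterogeneous rewards, and an intermittently active path attains it with its exact constant. The second is caused by sampling noise. The third appears only when the network reacts to the trajectory. Explicit instances show that the last two terms have the correct order.

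**Index Terms:** MARL, policy evaluation, local TD updates, state-dependent communication, worst-case analysis

## I. Introduction

This work concerns policy evaluation in cooperative multi-agent reinforcement learning (MARL). The agents observe a common state and receive private rewards. Each agent runs temporal difference (TD) learning with step size $\beta$, and averages its weights with its current neighbors after every $K$ steps. The question is how far the agents remain from the weights of the team's value function.

Crespo and Enyioha [1] gave a bound for $B$-connected networks. With $B_0=(N-1)B$, their theorem requires $\beta K=O(\eta^{B_0}/B_0)$, and its bound on the consensus error is at least $r_{\max}\eta^{-2B_0}\beta K$. For $N=B=15$, the sizes in their experiments, and $\eta=1/3$, it applies only if $\beta K<10^{-100}$.

The main contribution of this paper is to remove the restriction on $\beta K$ and to find the true worst case of the same algorithm. In steady state, the root-mean-square consensus error is at most

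$$
hS+C\sqrt{\beta S}+C\min\Big\{\frac{\beta N}{\eta},\sqrt{\frac{\beta}{\eta K}},\frac1K\Big\}.
$$

Here $h$ measures the heterogeneity of the rewards, $C$ does not depend on the network, and $S$ is an explicit quantity of order $\min\{1,\beta KBN^2/\eta\}$. In the example above, $S\le1030\,\beta K$. The coefficient of $hS$ cannot be lowered. The second term is also necessary. The third is absent for networks chosen in advance, but necessary when links depend on the state, as they may for mobile agents.

Section II reviews earlier results, and Section III sets up the problem. Section IV contains the upper bound, and Section V contains the matching instances. The lemmas are proved in the Appendix.

## II. Related Work

Finite-time bounds for distributed TD learning and linear stochastic approximation, with communication at every step, appear in [4], [5]. Hairi, Zhang and Liu [2] analyzed local updates on a static graph, with constants exponential in $N$. The analysis in [1] extends theirs to time-varying graphs.

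Closest to our network analysis is the work of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [3] on pure averaging. They proved that $B$ rounds contract the variance by a factor $1-\eta/(2N^2)$, and showed with an intermittently active ring that this order is tight. Inserting their estimate into [1] gives polynomial constants. However, it still requires $\beta K=O(\eta/(BN^2))$, and it does not separate heterogeneity from noise. Our result removes that requirement and identifies each source of error. Lemma 1 also gives the exact contraction factor, whose gap is asymptotically $4\pi^2$ times the one in [3].

For stochastic gradient methods, Koloskova et al. [6] treat local updates and changing topologies through an assumed consensus rate, without Markovian sampling. Lobel, Ozdaglar and Feijer [7] prove asymptotic convergence of a subgradient method whose links depend on the iterates. Other works change the algorithm, using batching and a final averaging phase [8], tracking [9], or variance reduction [10]. Such changes can save communication, and our lower bounds do not apply to them.

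The proofs use several known ideas. Lemma 1 combines the cut-crossing argument of [3] with the sorted partial sums of Lovász and Simonovits [11]. The same path constant occurs in Fiedler's eigenvalue bound for a single matrix [12]. Sorted sums were used to bound total movement in [13]. The single-agent estimates, including the $O(\beta)$ error of the network average, are of a known type [14], [15]. We prove them using the perturbation splitting of [16] and the Poisson equation [17]. The observation that random assignment of data weakens the effect of topology appears in [18].

## III. MARL Policy Evaluation Problem

*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$. For a matrix $Z$ with $p$ columns, let $|Z|=\|Z\|_F/\sqrt p$ and $|Z|_2=(\mathbb E|Z|^2)^{1/2}$. A bar denotes an average over agents, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The decreasing rearrangement of a vector $x$ is $x^\downarrow$.

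### A. Multi-Agent Reinforcement Learning Setting

A team of $N\ge2$ agents follows a fixed policy on a finite state space. The state $s_t$ and the reward vector $r_t\in\mathbb R^N$ are measurable with respect to the history $\mathcal F_t$. Given $\mathcal F_t$, the law of $(s_{t+1},r_{t+1})$ depends only on $s_t$. We write $P$ for the state transition matrix, $X_t=(s_t,s_{t+1},r_{t+1})$ for a transition, and $\phi_t=\phi(s_t)\in\mathbb R^n$ for the feature vector.

### B. Problem

We study the algorithm of [1], [2] without modification.

**Algorithm 1** (local TD with intermittent consensus). Starting from nonrandom $w_0^i,\mu_0^i$, at each time $t$ agent $i$ computes

$$
\begin{aligned}
\tilde w^i&=w_t^i+\beta\phi_t\big(r^i_{t+1}-\mu_t^i+(\phi_{t+1}-\phi_t)^\top w_t^i\big),\\
\mu^i_{t+1}&=(1-\beta)\mu_t^i+\beta r^i_{t+1}.
\end{aligned}
$$

If $t+1=lK$ for an integer $l$, it sets $w^i_{t+1}=\sum_jA_{ij}(l)\tilde w^j$. Otherwise it sets $w^i_{t+1}=\tilde w^i$.

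Let $M_{lK}=A(l)$, and let $M_t=I$ at all other times. With $W_t=[w_t^1\cdots w_t^N]$ and $H_t=\phi_t(\phi_t-\phi_{t+1})^\top$, the update is

$$
W_{t+1}=\big[(I-\beta H_t)W_t+\beta\phi_t(r_{t+1}-\mu_t)^\top\big]M_{t+1}^\top. \tag{1}
$$

Put $Q_t=W_t\Pi$ and $T=KL$. The consensus error after $L$ rounds is $\mathcal C_L=|Q_T|_2$. We also write

$$
\Gamma_{t,s}=(I-\beta H_{t-1})\cdots(I-\beta H_s),\qquad \Psi_{t,s}=M_t\cdots M_{s+1}.
$$

*1) Definitions and Assumptions:*

**Definition 1.** The network is *adapted* if each $A(l)$ is $\mathcal F_{lK}$-measurable. It is *prescribed* if the sequence $A(l)$ is nonrandom.

An adapted network may depend on the current state, past rewards and the agents' weights. The assumptions are those of [1], with the network conditions holding on every sample path.

**Assumption 1.** The communication graphs are undirected, and the union of those in any $B$ consecutive rounds is connected.

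**Assumption 2.** The chain $P$ is irreducible and aperiodic, with stationary law $d$.

**Assumption 3.** The rewards satisfy $|r_t^i|\le r_{\max}$.

**Assumption 4.** Each $A(l)$ is doubly stochastic. Its diagonal entries, and both entries belonging to each edge, are at least $\eta>0$. All other entries vanish.

**Assumption 5.** The features satisfy $\|\phi(s)\|\le1$. The feature matrix has full column rank, and its range does not contain $\mathbf 1$.

By enlarging $r_{\max}$ and lowering $\eta$ if necessary, we take $|\mu_0^i|\le r_{\max}$ and $\eta\le1/3$. The latter is automatic if some agent ever has two neighbors.

**Definition 2.** Let $\mathbb E_d$ denote expectation over a transition with $s_t\sim d$. Define

$$
H=\mathbb E_dH_t,\quad J=\mathbb E_dr_{t+1},\quad \mathbf b=[b^1\cdots b^N]=\mathbb E_d\,\phi_t(r_{t+1}-J)^\top,
$$

$$
\omega=\lambda_{\min}\Big(\frac{H+H^\top}2\Big),\quad \gamma_k=\max_s\|P^k(s,\cdot)-d\|_1,\quad \tau=\sum_{k\ge0}\gamma_k .
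$$

The target is $w^\star=H^{-1}\bar b$, and the heterogeneity is $h=|\mathbf b\Pi|\le2r_{\max}$.

Since $x^\top Hx=\frac12\mathbb E_d(x^\top\phi_t-x^\top\phi_{t+1})^2$, the assumptions give $0<\omega\le2$. They also give $1\le\tau<\infty$. Throughout, $C$ denotes a constant that depends only on $\omega,\tau,r_{\max}$ and may change between occurrences.

**Definition 3.** Let $A_*$ be the identity minus $\eta$ times the Laplacian of the path $1,2,\dots,N$. Define

$$
\lambda=1-4\eta\sin^2\frac{\pi}{2N},\qquad q=\|I-\beta H\|,\qquad a_j=\lambda^{\lfloor (j+K)/(KB)\rfloor},
$$

$$
S_L=\beta\sum_{j=0}^{KL-1}q^ja_j,\qquad R=\min\Big\{\frac{\beta N}{\eta},\sqrt{\frac{\beta}{\eta K}},\frac1K\Big\}.
$$

The eigenvalues of $A_*$ are $\lambda_k=1-4\eta\sin^2\frac{\pi k}{2N}$ for $0\le k<N$, with eigenvectors $\big(\cos\frac{\pi k(i-1/2)}N\big)_i$. Thus $\|A_*\Pi\|=\lambda\ge1/3$ and $8\eta/N^2\le1-\lambda\le\pi^2\eta/N^2$.

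## IV. Main Result and Convergence Analysis

**Theorem 1.** *Let Assumptions 1–5 hold and let $0<\beta\le\omega/(28\tau)$. For all $K,L\ge1$ and every adapted network, Algorithm 1 satisfies*

$$
\frac1N\sum_{i=1}^N\mathbb E\|w_T^i-w^\star\|^2\le \mathcal C_L^2+C\beta+C\big(1+\|\bar w_0-w^\star\|^2\big)e^{-\omega\beta T/4}, \tag{2}
$$

*where*

$$
\mathcal C_L\le hS_L+C\sqrt{\beta S_L}+CR+e^{-\omega\beta T/8}\big(CS_L+2\lambda^{\lfloor L/B\rfloor}\mathcal C_0\big). \tag{3}
$$

*If the network is prescribed, the term $CR$ can be deleted.*

**Remark 1.** The condition on $\beta$ is a single-agent condition. One of this kind is also needed in [14], on which the bound of [1] rests. It implies $1-\beta\omega\le q\le1-\beta\omega/2$, because $(1-\beta\omega)^2\le q^2\le1-2\beta\omega+4\beta^2$. Summing geometric series gives

$$
\frac\beta3\le S_L\le S_\infty=\frac{\beta}{1-q}\Big(1-\frac{(1-\lambda)q^{K(B-1)}}{1-\lambda q^{KB}}\Big)\le\min\Big\{\frac2\omega,\frac{\beta KB}{1-\lambda}\Big\}. \tag{4}
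$$

Together with $a_j\ge\lambda^{1+j/(KB)}$, this shows that $S_\infty$ has order $\min\{1,\beta KBN^2/\eta\}$. In particular, no network size, connectivity period or number of local steps can destabilize the algorithm.

### A. Proof of Theorem 1

*Proof.* We use Lemmas 1–4 of the next subsection. Write $S=S_L$ and $\theta=e^{-\omega\beta/4}$, and set

$$
\xi_t=\big(\phi_t(r_{t+1}-J)^\top-\mathbf b\big)\Pi,\qquad g_t=\phi_t(\mu_t-J)^\top\Pi .
$$

Since $\Pi$ commutes with each $M_t$, (1) gives $Q_t=D_t+U_t+V_t$, where $D_0=U_0=0$, $V_0=Q_0$, and

$$
\begin{aligned}
D_{t+1}&=\big[(I-\beta H)D_t+\beta\mathbf b\Pi\big]M_{t+1}^\top,\\
U_{t+1}&=\big[(I-\beta H)U_t+\beta\zeta_t\big]M_{t+1}^\top,\qquad \zeta_t=\xi_t-(H_t-H)D_t,\\
V_{t+1}&=\big[(I-\beta H_t)V_t-\beta(H_t-H)U_t-\beta g_t\big]M_{t+1}^\top .
\end{aligned}\tag{5}
$$

All three matrices have zero row sums. The TD factors act on the left and the network factors act on the right, so the two can be estimated separately.

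The product $\Psi_{T,T-1-j}$ contains $\lfloor j/K\rfloor+1$ rounds. For any $t$, the product $\Psi_{t,t-1-j}$ contains at least $\lfloor j/K\rfloor$ rounds. By Lemma 1, on every sample path,

$$
\|\Psi_{T,T-1-j}\Pi\|\le a_j,\qquad \|\Psi_{t,t-1-j}\Pi\|\le\lambda^{\lfloor j/(KB)\rfloor}\le3a_j. \tag{6}
$$

Unrolling the first recursion gives $|D_T|\le hS$, and $|D_t|\le2h/\omega$ for all $t$. Lemma 4 bounds $U_t$. For the last part,

$$
V_T=\Gamma_{T,0}Q_0\Psi_{T,0}^\top-\beta\sum_{t<T}\Gamma_{T,t+1}\big[(H_t-H)U_t+g_t\big]\Psi_{T,t}^\top .
$$

The bracket is $\mathcal F_{t+1}$-measurable. We first remove the network factors by (6) and then apply Lemma 3(b),(c). With $t=T-1-j$,

$$
|V_T|_2\le2\theta^T\lambda^{\lfloor L/B\rfloor}\mathcal C_0+C\beta\sum_{j<T}\theta^ja_j\big(|U_t|_2+\sqrt\beta+\theta^{2t}\big). \tag{7}
$$

Since $q\ge\theta^8$ and $a_j$ is nonincreasing, $\theta^{j/2}a_j\le q^{\lfloor j/16\rfloor}a_{\lfloor j/16\rfloor}$. Hence $\beta\sum_{j<T}\theta^{j/2}a_j\le16S$. Also $\theta^{j+2t}\le\theta^{j/2}\theta^{(T-1)/2}$. The last term of (7) is therefore at most

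$$
CS\Big(\max_{t\le T}|U_t|_2+\sqrt\beta+\theta^{T/2}\Big).
$$

Lemma 4 and $S\le2/\omega$ now give (3).

The left side of (2) equals $\mathcal C_L^2+\mathbb E\|\bar w_T-w^\star\|^2$. Averaging (1) over the agents removes the network. Thus $\bar w_t-w^\star=U'_t+V'_t$, where $U'_0=0$ and $U',V'$ obey the last two recursions of (5) with one column, no network factor, and inputs

$$
\zeta'_t=\phi_t(\bar r_{t+1}-\bar J)-H_tw^\star,\qquad g'_t=\phi_t(\bar\mu_t-\bar J).
$$

The function $\zeta'_t$ is bounded by $C$ and has stationary mean zero, so Lemma 3(a) gives $|U'_t|_2\le C\sqrt\beta$. The argument for (7), with the network factors replaced by one, gives

$$
|V'_T|_2\le2\theta^T\|\bar w_0-w^\star\|+C\sqrt\beta+C\theta^{T/2}.
$$

This proves (2). ∎

### B. Consensus Error

The first lemma says that any $B$ consecutive rounds mix at least as well as one round on the path.

**Lemma 1.** *Let $\Psi$ be the product of the matrices of at least $mB$ consecutive rounds, or the transpose of such a product. Then $\|\Psi x\|\le\|A_*^mx^\downarrow\|$ for every $x\in\mathbb R^N$. In particular, $\|\Psi\Pi\|\le\lambda^m$.*

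The second lemma limits the effect of correlation between the network and the noise.

**Lemma 2.** *Let $A,A_1,A_2,\dots$ be doubly stochastic, with diagonal entries at least $\eta$.*

*(a) For all $x,y$, we have $\|Ax+(I-A)y\|^2\le\|x\|^2+\|y\|^2/\eta$.*

*(b) If $p_0$ is a probability vector and $p_k=A_kp_{k-1}$, then $\sum_k\|p_k-p_{k-1}\|_1\le(N-1)/\eta$.*

**Lemma 3.** *Under the hypotheses of Theorem 1, with $\theta=e^{-\omega\beta/4}$:*

*(a) If $f_t$ are nonrandom functions with values in a Euclidean space, $\mathbb E_df_t=0$ and $\|f_t\|\le c_t$, then $\mathbb E\|\sum_tf_t(X_t)\|^2\le(1+2\tau)\sum_tc_t^2$.*

*(b) If $Z$ is $\mathcal F_s$-measurable and $t\ge s$, then $|\Gamma_{t,s}Z|_2\le2\theta^{t-s}|Z|_2$.*

*(c) For every agent, $|\mu_t^i-J^i|_2\le C(\sqrt\beta+\theta^{2t})$.*

**Lemma 4.** *Under the same hypotheses, $|U_t|_2\le C\sqrt{\beta S_L}+CR$ for all $t\le T$. For a prescribed network, the term $CR$ can be deleted.*

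The term $hS_L$ allows for the least favorable placement of the rewards. Under a random placement, the dependence on $N$ disappears.

**Corollary 1.** *In Theorem 1, let the network be prescribed, and let the reward streams be assigned to the agents by an independent uniform permutation. With expectations taken also over this permutation, $hS_L$ in (3) may be replaced by $Ch(\beta KB/\eta)^{1/4}$.*

## V. Worst-Case Instances and Validation

We validate Theorem 1 analytically on a four-state environment. Fix $\omega\in(0,1]$, $h\in[0,1]$, and $v\in\mathbb R^N$ with $\mathbf 1^\top v=0$, $\|v\|^2=N$ and $|v_i|\le\sqrt2$. The states $s_t=(y_t,\chi_t)$ are independent uniform pairs of signs, and

$$
\phi_t=\sqrt\omega\,y_t,\qquad r^i_{t+1}=\frac{y_t}{\sqrt\omega}\big(1+(h+\chi_t)v_i\big),\qquad w_0^i=\mu_0^i=0. \tag{8}
$$

Then $H=\omega$, $\tau=3/2$, $J=0$, $b^i=1+hv_i$ and $w^\star=1/\omega$. The heterogeneity is $h$, and we may take $r_{\max}=4/\sqrt\omega$.

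**Theorem 2.** *Consider the environment (8), with $0<\beta\le1$.*

*(a) For all $N\ge2$, $B,K,L\ge1$ and $\eta\le1/3$, there are a vector $v$ and a prescribed network satisfying Assumptions 1 and 4 for which*

$$
\mathcal C_L^2\ge h^2S_L^2+\beta S_L/6 .
$$

*(b) Let $\omega=1$, $h=0$, $N\ge4$, $\eta\le1/4$ and $\beta K\le1/2$. There are a vector $v$ and an adapted network, satisfying Assumption 4 and connected in every round, for which*

$$
\limsup_{L\to\infty}\mathcal C_L\ge R/600 .
$$

*Proof.* In both parts the network depends at most on $\chi=(\chi_t)$. The signs $y_ty_{t+1}$ are independent and uniform, and $H_t=\omega(1-y_ty_{t+1})$. Hence $\Gamma_{T,t+1}$ has mean $q^{T-1-t}$, where $q=1-\beta\omega$. Given $\chi$, the quantity $\phi_t\mu_t^i$ is a linear combination of products $y_uy_t$ with $u<t$. These have mean zero and are independent of $\Gamma_{T,t+1}$. Unrolling (1) therefore gives

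$$
\mathbb E[W_T^\top\mid\chi]=\beta\sum_{t<T}q^{T-1-t}\big(\mathbf 1+(h+\chi_t)\Psi_{T,t}v\big). \tag{9}
$$

(a) Take $v_i=\sqrt2\cos(\pi(i-1/2)/N)$. Let $A(l)=A_*$ when $l\equiv L+1\pmod B$, and $A(l)=I$ otherwise. The last $m$ rounds contain exactly $\lfloor m/B\rfloor$ copies of $A_*$, so $\Psi_{T,T-1-j}v=a_jv$. By (9) and Jensen's inequality,

$$
\mathcal C_L^2\ge\mathbb E\Big(\beta\sum_{j<T}q^ja_j(h+\chi_{T-1-j})\Big)^2=h^2S_L^2+\beta^2\sum_{j<T}q^{2j}a_j^2 .
$$

We have $a_j^2\ge\lambda a_{2j}\ge a_{2j}/3$. By monotonicity, $\sum_{j<T}q^{2j}a_{2j}\ge\frac12\sum_{j<T}q^ja_j$. This proves (a).

(b) Let $\Omega$ be the cyclic shift matrix, and put

$$
A_\pm=(1-2\eta)\Omega^{\pm1}+\eta I+\eta\Omega^{\mp1}.
$$

For odd $l$, let $A(l)=A_{\chi_{lK}}$ and $A(l+1)=A_{-\chi_{lK}}$. The network shifts the weights around a ring in a direction given by the state, and shifts them back in the next round.

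Take $v_i=\sqrt2\cos(\vartheta i)$, where $\vartheta\in(0,\pi/2]$ is a multiple of $2\pi/N$. The matrices $A_\pm$ commute, and $A_+A_-v=zv$, where $0\le z\le1$ and

$$
1-z=2\eta(1-\eta)(1-\cos\vartheta)+2\eta(1-2\eta)(1-\cos2\vartheta)\le5\eta\vartheta^2 .
$$

Let $L$ be even. Then $\Psi_{T,t}$ is independent of $\chi_t$ unless $t=(L-1-2m)K$ for an integer $m\ge0$. At those times,

$$
\mathbb E[\chi_t\Psi_{T,t}v]=\tfrac12z^m(A_--A_+)v,\qquad \big\|\tfrac12(A_--A_+)v\big\|=\sqrt N(1-3\eta)\sin\vartheta .
$$

Using $\mathcal C_L\ge|\mathbb EQ_T|$ in (9), we get

$$
\limsup_L\mathcal C_L\ge\frac{\beta q^{K-1}(1-3\eta)\sin\vartheta}{1-q^{2K}z}\ge\frac{\beta\vartheta}{4\pi(2\beta K+5\eta\vartheta^2)}\ge\frac1{28\pi}\min\Big\{\frac\vartheta K,\frac{\beta}{\eta\vartheta}\Big\}.
$$

Put $\vartheta_0=\min\{1,\sqrt{\beta K/\eta}\}$, so that $\vartheta_0/K\ge R$. If $2\pi/N\le\vartheta_0$, choose $\vartheta\in[\vartheta_0/2,\vartheta_0]$. The minimum is then $\vartheta/K\ge R/2$. Otherwise choose $\vartheta=2\pi/N$, and the minimum is at least $R/(2\pi)$. Since $56\pi^2<600$, (b) follows. ∎

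**Remark 2.** If $\eta>1/4$ or $\beta K>1/2$, Remark 1 gives $R\le C\sqrt{\beta S_\infty}$. The steady-state bound in (3) therefore has the correct order in $h,\beta,K,B,\eta$ and $N\ge4$ jointly. Remark 1 also gives $\beta/S_\infty\le C(\beta+1/K)$ and $R/S_\infty\le C/K$. For fixed $h>0$, the ratio of the steady-state upper and lower bounds on instance (a) thus tends to one as $\beta\to0$ and $K\to\infty$, uniformly in $N,B,\eta$.

**Corollary 2.** *Let $\kappa=BN^2/\eta$ and $0<\epsilon\le\kappa^{-2}$. On every adapted network, Algorithm 1 can make the left side of (2) at most $\epsilon$ with*

$$
KL=O\big(\epsilon^{-1}\log(1/\epsilon)\big)\ \text{samples},\qquad L=O\big(\kappa\,\epsilon^{-1/2}\log(1/\epsilon)\big)\ \text{rounds}.
$$

*The constants depend only on $\omega,\tau,r_{\max}$ and the initial error per agent. Conversely, any choice of $\beta\in(0,1]$, $K$ and $L$ that attains this error on the instance of Theorem 2(a) with $\omega=h=1$ has $L\ge\kappa\ln(1/\epsilon)/(720\sqrt\epsilon)$.*

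*Proof.* Take $\beta=c\epsilon$ with $c$ small, and $K=\lfloor1/(\kappa\sqrt\epsilon)\rfloor$. Then $S_L$ and $R$ are at most $\beta K\kappa\le c\sqrt\epsilon$. By Theorem 1, it suffices to take $\beta KL$ to be a large multiple of $\log(1/\epsilon)$.

For the converse, put $x=(1-\beta)^K$. By (9) and Theorem 2(a), the error is at least $x^{2L}+S_L^2$. Hence $x^L\le\sqrt\epsilon$ and $S_\infty\le S_L+x^L\le2\sqrt\epsilon$. Let

$$
m_0=B\Big\lfloor\frac2{3(1-\lambda)}\Big\rfloor\ge\frac\kappa{30}.
$$

Bernoulli's inequality gives $\lambda^{\lfloor m/B\rfloor}\ge1/3$ for $m\le m_0$, so $S_\infty\ge(1-x^{m_0})/3$. Since $\kappa\ge12$, we have $6\sqrt\epsilon\le1/2$, and so $x^{m_0}\ge1-6\sqrt\epsilon\ge e^{-12\sqrt\epsilon}$. Comparing with $x^L\le\sqrt\epsilon$ gives $L\ge m_0\ln(1/\epsilon)/(24\sqrt\epsilon)$. ∎

## VI. Concluding Remarks

This paper characterized the worst-case consensus error of local TD learning over $B$-connected networks. A single-agent step-size condition suffices for stability, and the intermittently active path is exactly extremal for the heterogeneity term. A state-dependent network can turn zero-mean Markovian noise into persistent disagreement, of worst-case order $R$. The dependence of $C$ on $\omega$ and $\tau$ has not been optimized. The exact leading constant for $\eta>1/3$, where every graph is a matching, is not determined here.

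## Appendix

### A. Proof of Lemma 1

*Proof.* Let $\sigma_k(x)$ be the sum of the $k$ largest entries of $x$. This function is subadditive and positively homogeneous. Let $I_j$ be nested sets indexing the $j$ largest entries, and put $\Delta_j=x_j^\downarrow-x_{j+1}^\downarrow$. Then

$$
x=x_N^\downarrow\mathbf 1+\sum_{j<N}\Delta_j\mathbf 1_{I_j},\qquad \sigma_k(x)=kx_N^\downarrow+\sum_{j<N}\Delta_j\min\{j,k\}.
$$

Every doubly stochastic $F$ satisfies $\sigma_k(F\mathbf 1_{I_j})\le\min\{j,k\}$. Hence, for $1\le k<N$,

$$
\sigma_k(x)-\sigma_k(Fx)\ge\Delta_k\big(k-\sigma_k(F\mathbf 1_{I_k})\big)\ge0. \tag{10}
$$

Next, let $p\in[0,1]^N$ have sum $k$, and let $I$ index its $k$ largest entries. Then

$$
k-\sigma_k(p)=\sum_{i\in I}(1-p_i)=\sum_{i\notin I}p_i\ge\frac12\sum_i\min\{p_i,1-p_i\}. \tag{11}
$$

Now let $F$ be the product over $B$ consecutive rounds. The vector $\mathbf 1_{I_k}$ is unchanged until the first round with an edge leaving $I_k$, and such a round exists by Assumption 1. After that round, both endpoints of the edge have values in $[\eta,1-\eta]$. By (11), $\sigma_k$ is then at most $k-\eta$, and by (10) later rounds cannot increase it. So (10) gives

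$$
\sigma_k(Fx)\le\sigma_k(x)-\eta\Delta_k=(1-2\eta)\sigma_k(x)+\eta\sigma_{k-1}(x)+\eta\sigma_{k+1}(x),
$$

where $\sigma_0=0$ and $\sigma_N$ is conserved.

The partial sums of $A_*^mx^\downarrow$ satisfy this recursion with equality, and its coefficients are nonnegative. By induction on $m$, using (10) for any remaining rounds,

$$
\sigma_k(\Psi x)\le\sum_{i\le k}(A_*^mx^\downarrow)_i\le\sigma_k(A_*^mx^\downarrow).
$$

The Hardy–Littlewood–Pólya theorem [19] states that if $\sigma_k(u)\le\sigma_k(u')$ for all $k$, with equality at $k=N$, then $\sum_if(u_i)\le\sum_if(u'_i)$ for every convex $f$. Taking $f$ to be the square proves the first claim. Taking $x\perp\mathbf 1$ proves the second. Transposed matrices in reverse order satisfy the same assumptions, so transposes are covered. ∎

### B. Proof of Lemma 2

*Proof.* (a) Write $A=\eta I+(1-\eta)A'$, where $A'$ is doubly stochastic and hence $\|A'\|\le1$. Then

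$$
Ax+(I-A)y=\eta\Big(x+\frac{1-\eta}\eta y\Big)+(1-\eta)A'(x-y).
$$

By convexity, its squared norm is at most

$$
\eta\Big\|x+\frac{1-\eta}\eta y\Big\|^2+(1-\eta)\|x-y\|^2=\|x\|^2+\frac{1-\eta}\eta\|y\|^2 .
$$

(b) In the notation of Appendix A, let $p=A\mathbf 1_{I_k}$. Then $p_i\ge\eta$ on $I_k$, and $p_i\le1-\eta$ elsewhere. Hence $\min\{p_i,1-p_i\}\ge\eta|p_i-\mathbf 1_{I_k}(i)|$. With $\Sigma=\sum_{k=1}^{N-1}\sigma_k$, inequalities (10) and (11) give

$$
\Sigma(x)-\Sigma(Ax)\ge\frac\eta2\sum_k\Delta_k\|(A-I)\mathbf 1_{I_k}\|_1\ge\frac\eta2\|Ax-x\|_1 .
$$

On probability vectors, $\Sigma$ lies between $(N-1)/2$ and $N-1$. Telescoping proves the claim. ∎

### C. Proof of Lemma 3

*Proof.* For a bounded function $f$, the Markov property gives

$$
\big\|\mathbb E[f(X_{t+k})\mid\mathcal F_t]-\mathbb E_df\big\|\le\gamma_k\sup\|f\|. \tag{12}
$$

Its *corrector* $\hat f(s)=\sum_{k\ge0}(\mathbb E[f(X_k)\mid s_0=s]-\mathbb E_df)$ therefore satisfies

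$$
\|\hat f\|\le\tau\sup\|f\|,\qquad \mathbb E\big[f(X_t)-\mathbb E_df+\hat f(s_{t+1})\mid\mathcal F_t\big]=\hat f(s_t). \tag{13}
$$

(a) For $t<u$, conditioning on $\mathcal F_{t+1}$ and using (12) gives $\mathbb E\langle f_t(X_t),f_u(X_u)\rangle\le c_tc_u\gamma_{u-t-1}$. Expand the square and use $2c_tc_u\le c_t^2+c_u^2$.

(b) Let $G_t$ be the corrector of $H_t$ evaluated at $s_t$, so that $\|G_t\|\le2\tau$. For a column $x_t$ of $\Gamma_{t,s}Z$, put

$$
\mathcal L_t=\|x_t\|^2-2\beta x_t^\top G_tx_t .
$$

Since $4\beta\tau\le2/7$, we have $\frac57\|x_t\|^2\le\mathcal L_t\le\frac97\|x_t\|^2$. Moreover,

$$
\|x_{t+1}\|^2\le\|x_t\|^2-2\beta x_t^\top H_tx_t+4\beta^2\|x_t\|^2,
$$

$$
|x_{t+1}^\top G_{t+1}x_{t+1}-x_t^\top G_{t+1}x_t|\le12\tau\beta\|x_t\|^2 .
$$

By (13) and the step-size condition,

$$
\mathbb E[\mathcal L_{t+1}\mid\mathcal F_t]\le\mathcal L_t-2\beta x_t^\top Hx_t+28\tau\beta^2\|x_t\|^2\le\mathcal L_t-\beta\omega\|x_t\|^2\le\theta^2\mathcal L_t .
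$$

Iterating and summing over columns proves (b).

(c) We have

$$
\mu_t^i-J^i=(1-\beta)^t(\mu_0^i-J^i)+\beta\sum_{s<t}(1-\beta)^{t-1-s}(r^i_{s+1}-J^i).
$$

Apply (a) to the sum, and use $1-\beta\le\theta^2$ for the first term. ∎

### D. Proof of Lemma 4

*Proof.* Recall that $|D_t|\le C$, so $|\zeta_t|\le C$. For a prescribed network, $D_s$ and $\Psi_{t,s}$ are nonrandom. Lemma 3(a) then applies to

$$
U_t=\beta\sum_{s<t}(I-\beta H)^{t-1-s}\zeta_s\Psi_{t,s}^\top .
$$

With (6), it gives $|U_t|_2^2\le C\beta^2\sum_{j<t}q^{2j}a_j^2\le C\beta S_L$.

For an adapted network, $\Psi_{t,s}$ may depend on $\zeta_s$, and we proceed in three steps.

*Step 1: splitting the noise.* Let $u_t$ be the corrector of $\xi_t$ evaluated at $s_t$. Each of its columns has norm at most $C$. By (13),

$$
\nu_{t+1}=\zeta_t+(u_{t+1}-G_{t+1}D_t)-(u_t-G_tD_t)
$$

satisfies $\mathbb E[\nu_{t+1}\mid\mathcal F_t]=0$ and $|\nu_{t+1}|\le C$. It also has zero row sums. Put $\tilde U_t=U_t+\beta(u_t-G_tD_t)$. Substitution in (5) gives

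$$
\tilde U_{t+1}=\big[(I-\beta H)\tilde U_t+\beta\nu_{t+1}+\beta^2\rho_t\big]M_{t+1}^\top+\beta u_{t+1}(I-M_{t+1}^\top),
$$

where $\rho_t=H(u_t-G_tD_t)-G_{t+1}(\mathbf b\Pi-HD_t)$ satisfies $|\rho_t|\le C$.

The initial value $\tilde U_0$, the inputs $\beta^2\rho_t$, and the difference $\tilde U_t-U_t$ together contribute at most $C\beta$. By (4), this is at most $C\sqrt{\beta S_L}$. It remains to bound the processes defined by $Y_0=Z_0=0$ and

$$
\begin{aligned}
Y_{t+1}&=\big[(I-\beta H)Y_t+\beta\nu_{t+1}\big]M_{t+1}^\top,\\
Z_{t+1}&=(I-\beta H)Z_tM_{t+1}^\top+\beta u_{t+1}(I-M_{t+1}^\top).
\end{aligned}
$$

*Step 2: the martingale part.* Fix $s\le t$ and let $F=(I-\beta H)^{t-s}Y_s\Psi_{t,s}^\top$. Then $2Y_t-F$ is the value at time $t$ of the recursion for $Y$, started from $Y_s$, with the same network matrices and with input $2\nu$. This auxiliary process is adapted. At each step we discard the network factor, which has norm one, and then take expectations. The cross term vanishes, so

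$$
|2Y_t-F|_2^2\le q^{t-s}|Y_s|_2^2+C\beta^2\sum_{j<t-s}q^j. \tag{14}
$$

If $t-s=KB$, Lemma 1 gives $|F|^2\le\lambda^2q^{KB}|Y_s|^2$ on every sample path. Since $Y_t$ is the midpoint of $F$ and $2Y_t-F$,

$$
|Y_t|_2^2\le\frac{1+\lambda^2}2\,q^{KB}|Y_{t-KB}|_2^2+C\beta^2\sum_{j<KB}q^j .
$$

For $1/3\le\lambda\le1$ we have $(1+\lambda^2)/2\le\sqrt\lambda$. Iterate backward from $t$, using (14) with $s=0$ on the remaining interval. This gives

$$
|Y_t|_2^2\le C\beta^2\sum_{j<t}q^j\lambda^{\lfloor j/(KB)\rfloor/2}\le C\beta^2\sum_{j<T}q^{\lfloor j/2\rfloor}a_{\lfloor j/2\rfloor}\le C\beta S_L .
$$

*Step 3: the part correlated with the network.* Unrolling gives

$$
Z_t=\beta\sum_{s=1}^t(I-\beta H)^{t-s}u_s(I-M_s^\top)\Psi_{t,s}^\top. \tag{15}
$$

Only multiples of $K$ contribute, so $|Z_t|\le C\beta/(1-q^K)\le C\max\{\beta,1/K\}$. If $\beta K\ge1$, this finishes the proof. Suppose now that $\beta K<1$, so that $|Z_t|\le C/K$.

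Lemma 2(a), applied to each row, shows that a communication round adds at most $C\beta^2/\eta$ to $|Z|^2$. Therefore

$$
|Z_t|^2\le\frac{C\beta^2}{\eta(1-q^K)}\le\frac{C\beta}{\eta K}.
$$

Finally, let $p_s=\Psi_{t,s}^\top e_i$, so that $p_{s-1}=M_s^\top p_s$. By (15) and Lemma 2(b), applied backward in time,

$$
\|Z_te_i\|\le C\beta\sum_s\|p_s-p_{s-1}\|_1\le C\beta N/\eta .
$$

The three bounds together give $|Z_t|\le CR$. ∎

### E. Proof of Corollary 1

*Proof.* The bounds on $U$ and $V$ hold for each permutation, so only $D_T$ needs a new estimate. Under a uniform permutation, each column of $\mathbf b\Pi$ has expected squared norm $h^2$. Two distinct columns have expected inner product $-h^2/(N-1)$. Hence $\mathbb E\|\mathbf bx\|^2\le2h^2\|x\|^2$ for nonrandom $x\perp\mathbf 1$.

Column $i$ of $D_T$ is $\beta\sum_{j<T}(I-\beta H)^j\mathbf bx_j$, where $x_j=\Psi_{T,T-1-j}^\top\Pi e_i$. Let $m=\lfloor j/(KB)\rfloor$. Since $\eta\le1/3$,

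$$
|\lambda_k|\le1-2\eta\sin^2\frac{\pi k}{2N}\le e^{-2\eta k^2/N^2}.
$$

For $m\ge1$, Lemma 1 and the eigenvector expansion of $e_1$ give

$$
\|x_j\|^2\le\|A_*^m\Pi e_1\|^2\le\frac2N\sum_{k\ge1}e^{-4\eta mk^2/N^2}\le(\eta m)^{-1/2}.
$$

Also $\|x_j\|\le1$. Thus $\|x_j\|\le\big(2KB/(\eta(j+1))\big)^{1/4}$ for every $j$. By Minkowski's inequality,

$$
|D_T|_2\le Ch\Big(\frac{KB}\eta\Big)^{1/4}\beta\sum_{j\ge0}q^j(j+1)^{-1/4}\le Ch\Big(\frac{\beta KB}\eta\Big)^{1/4}.\qquad∎
$$

## References

[1] M. Crespo and C. Enyioha, "Fully distributed policy evaluation with local agent updates over time-varying communication network."

[2] F. Hairi, Z. Zhang, and J. Liu, "Sample and communication efficient fully decentralized MARL policy evaluation via a new approach: Local TD update," *AAMAS*, 2024, arXiv:2403.15935.

[3] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Automatic Control*, 2009, arXiv:0711.4179.

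[4] T. T. Doan, S. T. Maguluri, and J. Romberg, "Finite-time performance of distributed temporal difference learning with linear function approximation," arXiv:1907.12530.

[5] Y. Lin, V. Gupta, and J. Liu, "Finite-time error bounds for distributed linear stochastic approximation," arXiv:2111.12665.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[7] I. Lobel, A. Ozdaglar, and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," *Mathematical Programming*, 2011.

[8] Z. Chen, Y. Zhou, and R. Chen, "Multi-agent off-policy TD learning: Finite-time analysis with near-optimal sample complexity and communication complexity," arXiv:2103.13147.

[9] H. Yang, S. Zhao, and Y. Liu, "Distributed TD tracking with linear function approximation over directed communication networks," arXiv:2605.04466.

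[10] S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr., "Variance-reduced Q-learning over static and time-varying networks," arXiv:2607.21876.

[11] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," *FOCS*, 1990.

[12] M. Fiedler, "Bounds for eigenvalues of doubly stochastic matrices," *Linear Algebra and its Applications*, 1972.

[13] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automatic Control*, 2013.

[14] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," *COLT*, 2019.

[15] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, "On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning," *COLT*, 2021.

[16] R. Aguech, E. Moulines, and P. Priouret, "On a perturbation approach for the analysis of stochastic tracking algorithms," *SIAM J. Control and Optimization*, 2000.

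[17] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[18] G. Neglia, C. Xu, D. Towsley, and G. Calbi, "Decentralized gradient methods: Does topology matter?" *AISTATS*, 2020.

[19] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
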